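\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Vin}{V_{\text{in}}}
\newcommand{\ti}{\tilde{i}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\wss}{w_{\text{ss}}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{An Asymptotically Sharp Large-Signal Stability Criterion and Lorenz Chaos for Constant On-Time Buck Converters with Ringing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant on-time current-mode converter is expected to be stable when the slope of its sensor interference is a small fraction of the inductor current ramp. We show that no fixed fraction suffices once the interference can ring for arbitrarily many cycles, because the ramp depends on the output voltage. We treat the exact switched equations of an ideal synchronous buck converter with a constant current command and off-time limits, the upper limit being not too long relative to $L/R$. For a resistive load, a sufficiently large capacitor, and linear ringing of any order with decay time $\tau_3$ and a lower frequency bound, we prove an explicit global stability criterion. As $RC$ and $\tau_3$ grow, the criterion becomes sharp over this class and reads $\alpha\tau_3<L/R+\Ton/2$, where $\alpha$ is the slope ratio. At resonance, the cycle-by-cycle dynamics approach the Lorenz equations, whose Rayleigh number is the ratio of the two sides. Together with a published computer-assisted horseshoe, this yields converters with an ideal sensor, a passive high-$Q$ load, and arbitrarily small voltage ripple that have positive topological entropy and no stable period-one steady state.
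\end{abstract}

\section{Introduction}
Constant on-time current-mode control is popular in point-of-load regulators partly because its current loop needs no stabilizing ramp. With fixed inductor current slopes and an ideal sensor, the valley current settles in one cycle. With interference that repeats in every cycle, the fixed-ramp loop remains globally stable if the interference slope is less than half of the sensed ramp \cite{part1,part2}.

Cui and Avestruz \cite{source} observed that the ramps move with the output voltage during a large transient. They modeled the converter as a current block and a voltage block in the switching-synchronized sampled-state space (\emph{5S}) and applied the small-gain theorem. Their sufficient condition, derived under a small-ripple approximation, identifies $RC$ and $L/R$ as the time constants that govern the coupling. Exact sampled-data analysis gives period-doubling and saddle-node boundaries \cite{fang}, and closed-form operating boundaries are known for ripple-based control \cite{bizzarri}. These boundaries concern the neighborhood of a steady state.

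However, the interference in \cite{source} restarts in every cycle, whereas a lightly damped parasitic resonance responds to many earlier pulses. Non-repeating interference is admitted in \cite{part1} as a time-varying uncertainty with a bounded feedthrough, without modeling its dependence on past switching times. That dependence closes a new loop. The output voltage sets the switching frequency, the frequency sets the phase of the accumulated ringing, and the ringing shifts the valley current that charges the output.

We determine when this loop is stable. Throughout, the switches are ideal and bidirectional, the command is constant, and the switching period is confined to an interval. We obtain three results.
\begin{enumerate}
\item Theorem~\ref{thm:global} guarantees global stability of the exact circuit, including saturation of the off-time, for linear ringing of any order. Its assumption on the power stage holds for large $C$ under the bound (\ref{eq:window}) on the maximum off-time.
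\item Under (\ref{eq:window}), Theorem~\ref{thm:sharp} shows that the worst-case slope margin is asymptotic to $(L/R+\Ton/2)/\tau_3$ as $C$ and the ringing decay time $\tau_3$ grow. In particular, the margin tends to zero.
\item Theorem~\ref{thm:lorenz} identifies the limiting dynamics at resonance as the Lorenz equations. At suitable duty ratios, one passive high-$Q$ branch across the output produces chaos with an ideal sensor, even for arbitrarily large $L/R$ and $RC$.
\end{enumerate}

We use two established ideas: parametrizing a switching map by its switching time \cite{goncalves}, and the energy in the increment \cite{sanders}. The instability is an electrical relative of the Sommerfeld effect, in which a resonator acts back on the speed of the motor that excites it \cite{kononenko}. Chaos in clocked converters has long been known \cite{deane}. The chaos found here evolves over many cycles and relies on the variable switching frequency.

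The remaining sections contain (i) the exact model, in Section II; (ii) the criterion and its sharpness, in Section III; (iii) the resonant converter, in Section IV; (iv) a numerical illustration, in Section V; and (v) conclusions, in Section VI.

\section{Exact \emph{5S} Modeling of a Constant On-Time Buck Converter with Ringing}
\subsection{Converters, Systems, and Definitions}
The power stage is
\begin{align}\label{eq:circuit}
L\frac{di}{dt}=u-v,\qquad C\frac{dv}{dt}=i-\frac{v}{R}.
\end{align}
Cycle $n$ starts at time $t_n$. The switch-node voltage $u$ equals $\Vin$ for a time $\Ton$ and is then zero until $t_{n+1}$. The period $T_s[n]=t_{n+1}-t_n$ lies in $\mathcal T=[T_{\min},T_{\max}]$. Specifically, $t_{n+1}$ is the first time in $t_n+\mathcal T$ at which $i+w\le I_c$, or $t_n+T_{\max}$ if there is none. Here $w$ is the interference and $I_c$ is the command. A cycle is \emph{saturated} if its period is an endpoint of $\mathcal T$.

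Fix a steady-state period $T$ with $\Ton<T_{\min}<T<T_{\max}$, and define
\begin{gather*}
V\triangleq\frac{\Vin\Ton}{T},\quad m\triangleq\frac VL,\quad \delta[n]\triangleq T_s[n]-T,\\
\tau_1\triangleq RC,\quad \tau_2\triangleq\frac LR,\quad \tau_c\triangleq\tau_2+\frac{\Ton}{2}.
\end{gather*}

The interference is the response of a linear network to the pulse train. While the comparator is active in cycle $n$,
\begin{align}
w(t)=w_0(t)+\sum_{k\le n}h(t-t_k).
\end{align}
The function $h$ is the response to one pulse. The free response $w_0$ is continuous and tends to zero. The past periods $T_s[n]\in\mathcal T$, $n<0$, are arbitrary.

\begin{definition}
Fix $\tau_3,\omega_l>0$ and let $q(t)=e^{-t/\tau_3}$. The class $\mathcal H(\Lambda)$ consists of the $C^1$ functions $h$ with
\begin{align}\label{eq:class}
\max\{|h'(t)|,\ \omega_l|h(t)|\}\le\Lambda\,q(t-T_{\min}),\quad t\ge T_{\min}.
\end{align}
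\end{definition}

Any finite sum of damped sinusoids with decay times at most $\tau_3$ and angular frequencies at least $\omega_l$ belongs to such a class.

The steady-state interference is $\wss(t)=\sum_{k\ge0}h(t+kT)$. Its \emph{slope ratio} $\alpha$ is the least number with
\begin{align}\label{eq:alpha}
|\wss'(t)|\le\alpha m\,q(t-T_{\min}),\quad t\ge T_{\min}.
\end{align}
We also define
\begin{align}
\tau_w\triangleq\frac{T_{\max}}{1-q(T_{\max})},\qquad \bar\alpha\triangleq\frac{\Lambda\tau_w}{mT_{\min}}.
\end{align}
Then $\tau_3\le\tau_w\le\tau_3+T_{\max}$. Lemma~\ref{lem:ring} will show that $\bar\alpha$ bounds the slope ratio for every pulse train.

Let $(I_v,V_v)$ be the turn-on state of the $T$-periodic solution of (\ref{eq:circuit}), and set $I_c=I_v+\wss(T)$. The translated samples are
\begin{gather*}
\ti[n]=i(t_n)-I_v,\qquad \tv[n]=v(t_n)-V_v,\\
\tw[n]=w(t_n)-\wss(T),\qquad y[n]=\ti[n]+\tw[n].
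\end{gather*}
In fixed units, the size of the initial data is
\[
N_0=|\ti[0]|+|\tv[0]|+\sup_{n<0}|\delta[n]|+\sup|w_0|.
\]
The converter is \emph{globally asymptotically stable} if $(\ti,\tv,\delta)[n]\to0$ for all initial data, and $\sup_{n\ge0}|(\ti,\tv,\delta)[n]|\to0$ as $N_0\to0$.

\subsection{Current Block Modeling}
Let $(i^\circ(t),v^\circ(t))$ solve (\ref{eq:circuit}) from $(I_v,V_v)$, with one pulse at $t=0$ and none afterward. For $t\in\mathcal T$, let $m_2(t)$ be the mean of $v^\circ/L$ between $T$ and $t$. We assume that $m_2>0$ and define $d$ and $\kappa$ by
\begin{align*}
d(t)&=i^\circ(t)-I_v=-m_2(t)(t-T),\\
\kappa(t)d(t)&=v^\circ(t)-V_v,
\end{align*}
with $m_2$ and $\kappa$ continuous at $T$. Write
\begin{align}\label{eq:exp}
\exp\left(t\begin{bmatrix}0&-1/L\\1/C&-1/\tau_1\end{bmatrix}\right)=\begin{bmatrix}a(t)&-b(t)\\c(t)&p(t)\end{bmatrix}.
\end{align}
The unforced circuit cannot gain energy, so $|a|\le1$. Superposition gives the exact equations
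\begin{subequations}\label{eq:exact}
\begin{align}
\ti[n+1]&=a\,\ti[n]-b\,\tv[n]+d,\label{eq:cur}\\
\tv[n+1]&=c\,\ti[n]+p\,\tv[n]+\kappa d.\label{eq:vraw}
\end{align}
\end{subequations}
Here and below, the coefficients in cycle $n$ are evaluated at $t=T_s[n]$.

An unsaturated cycle has $y[n+1]=0$. At $T_{\min}$ we have $y[n+1]\le0<d$, and at $T_{\max}$ we have $d<0\le y[n+1]$. Hence every cycle satisfies
\begin{align}\label{eq:sign}
d\,y[n+1]\le0.
\end{align}
It follows that $|d|+|y[n+1]|=|y[n+1]-d|$. By (\ref{eq:cur}),
\begin{multline}\label{eq:key}
|d|+|y[n+1]|\\=\big|a\,y[n]+\tw[n+1]-a\,\tw[n]-b\,\tv[n]\big|.
\end{multline}

\subsection{Voltage Block Modeling}
Let $f=p+\kappa b$. Eliminating $d$ from (\ref{eq:exact}) gives
\begin{align}\label{eq:volt}
\tv[n+1]=f\,\tv[n]+(c-\kappa a)\,\ti[n]+\kappa\,\ti[n+1].
\end{align}
This is an exact counterpart of the time-varying voltage model in \cite{source}.

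To quantify dissipation, let $\vartheta(t)$ be the minimum of $\int_0^t\phi^2$ over the solutions of $\phi''+\phi'/\tau_1+\phi/(LC)=0$ with $\phi(t)=1$. Define the quadratic form
\begin{align}
Q_t(\phi,e)=\frac{\vartheta}{R}\phi^2-C\kappa\,\phi e+\frac{L-C\kappa^2}{2}e^2 .
\end{align}

\begin{assumption}\label{as}
For every $t\in\mathcal T$, we have $m_2>0$ and $|f|<1$, and $Q_t$ is positive definite.
\end{assumption}

The following constants depend only on the power stage and its timing. Unmarked extrema are over $t\in\mathcal T$.
\begin{gather*}
\mu=\min\frac{m_2}{m},\qquad \rho=\max\frac{|c-\kappa a|+|\kappa|}{1-|f|},\\
\frac1{\hat\tau_c}=\max\frac{1-a+|b|\rho}{t},\\
K_1=\max\{|\phi+\kappa e|:\ t\in\mathcal T,\ Q_t(\phi,e)\le L|e|\},\\
K=\sqrt{K_1^2+\frac LC},\quad W_0=\min_{t\in\{T_{\min},T_{\max}\}}\frac{|d|}{2+K|b|}.
\end{gather*}
The number $\rho$ bounds the peak gain of the voltage block, since (\ref{eq:volt}) implies
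\begin{multline}\label{eq:gain}
|\tv[n+1]|\le|f|\,|\tv[n]|\\+(1-|f|)\,\rho\max\{|\ti[n]|,|\ti[n+1]|\}.
\end{multline}

\begin{lemma}\label{lem:limit}
Suppose that
\begin{align}\label{eq:window}
(T_{\max}-\Ton)^2<2\tau_2T_{\max}.
\end{align}
Let $C\to\infty$, with $L$ and $R$ fixed or converging to fixed values. Then, in $C^1(\mathcal T)$,
\begin{equation}\label{eq:limits}
\begin{gathered}
a\to1,\quad b\to t/L,\quad Cc\to t,\quad m_2\to m,\\
C\kappa\to(t-\Ton)/2,\quad C(1-f)\to t\tau_c/L.
\end{gathered}
\end{equation}
Assumption~\ref{as} holds for large $C$. Moreover, $\mu\to1$, $\rho\to L/\tau_c$, $\hat\tau_c\to\tau_c$, and $K$ and $1/W_0$ stay bounded. The valley current $I(t)$ of the $t$-periodic solution of (\ref{eq:circuit}) satisfies, uniformly on $\mathcal T$,
\begin{align}\label{eq:static}
I(t)-I_v=-(1+o(1))\,m\tau_c\,\frac{t-T}{t}.
\end{align}
\end{lemma}

\begin{proof}
The limits of $a$ and $b$, and $p\to1$, $c\to0$, follow from (\ref{eq:exp}). Integrating $Cc'=a-c/R$ and $Cp'=-b-p/R$ gives $Cc\to t$ and $C(1-p)\to t/R+t^2/(2L)$.

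On a $t$-periodic solution, the means of $v$ and $Ri$ both equal $\Vin\Ton/t$. The oscillation of $i$ is at most $t(\Vin+\max|v|)/L$, and that of $v$ is at most $t(\max|i|+\max|v|/R)/C$. Therefore $v=\Vin\Ton/t+O(1/C)$, and $i$ tends to the usual triangular wave. In particular, in $C^1(\mathcal T)$,
\[
v^\circ\to V,\qquad i^\circ(t)\to\frac VR+m\Big(\frac{T+\Ton}{2}-t\Big).
\]
Since $m_2C\kappa$ is the mean of $v^\circ/R-i^\circ$ between $T$ and $t$, the rest of (\ref{eq:limits}) follows. So do the limits of $\mu$, $\rho$, and $\hat\tau_c$.

The functions that define $\vartheta$ tend to affine functions, for which the minimum is $t/4$. Thus
\[
Q_t(\phi,e)\to\frac{t}{4R}\phi^2-\frac{t-\Ton}{2}\phi e+\frac L2e^2.
\]
This form is positive definite when $(t-\Ton)^2<2\tau_2t$, which holds on $\mathcal T$ by (\ref{eq:window}). This proves the claims about Assumption~\ref{as}, $K$, and $W_0$. Finally, for a constant period, (\ref{eq:cur}) and (\ref{eq:volt}) give
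\[
d=\Big(1-a+b\,\frac{c-\kappa a+\kappa}{1-f}\Big)(I(t)-I_v).
\]
The first factor tends to $t/\tau_c$, which proves (\ref{eq:static}).
\end{proof}

Condition (\ref{eq:window}) holds if $T_{\max}-\Ton\le2\tau_2$, that is, if the limiting valley current is nonnegative at every admissible period.

\section{Stability Analysis of Constant On-Time Buck Converters with Ringing}
\subsection{Ringing Block}
For fixed $n$, let $\sigma_k=t_n-t_{n-k}$ be the ages of the past pulses, and set
\[
M[n]=\sum_{k\ge1}q(\sigma_{k-1})\,|\delta[n-k]|.
\]
We bound the ringing error and its one-cycle increment separately. For large $\tau_3$, the second bound is much smaller than the worst case of the first. This distinction is what makes the final criterion sharp.

\begin{lemma}\label{lem:ring}
For every admissible pulse train,
\begin{align}\label{eq:weights}
\sum_{k\ge1}q(\sigma_{k-1})\,T_s[n-k]\le\tau_w .
\end{align}
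If $h\in\mathcal H(\Lambda)$ and $w_0=0$, then $\alpha\le\bar\alpha$, $|w'|\le\bar\alpha m$ while the comparator is active, and
\begin{subequations}\label{eq:ring}
\begin{align}
|\tw[n]|&\le2\bar\alpha m/\omega_l,\label{eq:amp}\\
|\tw[n]|&\le\alpha mM[n],\label{eq:mem}\\
|\tw[n+1]-\tw[n]|&\le\bar\alpha m|\delta[n]|+\Lambda M[n].\label{eq:inc}
\end{align}
\end{subequations}
A free response adds at most $|w_0(t_n)|+|w_0(t_{n+1})|$ to each right-hand side.
\end{lemma}

\begin{proof}
The function $t/(1-q(t))$ is increasing. The $k$th term of (\ref{eq:weights}) is therefore at most $\tau_w(q(\sigma_{k-1})-q(\sigma_k))$, and these bounds sum to $\tau_w$. Consequently $\Lambda\sum_kq(\sigma_{k-1})\le\bar\alpha m$. Together with (\ref{eq:class}), this gives the two slope bounds and (\ref{eq:amp}).

Now keep the $k$ latest periods and replace all older ones by $T$. The interference at $t_n$ becomes
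\[
U_k=\sum_{l=1}^kh(\sigma_l)+\wss(\sigma_k+T).
\]
We have $U_0=\wss(T)$ and $U_k\to w(t_n)$, while
\[
U_k-U_{k-1}=\wss(\sigma_{k-1}+T_s[n-k])-\wss(\sigma_{k-1}+T).
\]
By (\ref{eq:alpha}), this difference is at most $\alpha m\,q(\sigma_{k-1})|\delta[n-k]|$ in modulus. Summation gives (\ref{eq:mem}).

Finally, $\tw[n+1]-\tw[n]$ equals
\[
\sum_{k\ge1}\big[h(\sigma_{k-1}+T_s[n])-h(\sigma_{k-1}+T_s[n-k])\big].
\]
The $k$th term is at most $\Lambda q(\sigma_{k-1})(|\delta[n]|+|\delta[n-k]|)$ in modulus, which gives (\ref{eq:inc}).
\end{proof}

\subsection{Current and Voltage Blocks}
During saturation, the valley current does not follow the command. The next lemma shows that saturation ends from every initial state.

\begin{lemma}\label{lem:sat}
Under Assumption~\ref{as}, if $\limsup|\tw[n]|\le W$, then $\limsup|\tv[n]|\le KW$. If also $W<W_0$, only finitely many cycles are saturated.
\end{lemma}

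\begin{proof}
(i) \emph{Voltage Bound.}
Use the storage function $E=(L\ti^2+C\tv^2)/2$. Let $\phi=c\,\ti[n]+p\,\tv[n]$, so that $\tv[n+1]=\phi+\kappa d$. The unforced motion (\ref{eq:exp}) dissipates at least $\vartheta\phi^2/R$. Adding the vector $(d,\kappa d)$ to its endpoint gives
\[
\Delta E\triangleq E[n+1]-E[n]\le-Q_t(\phi,d)+Ld\,\ti[n+1].
\]
Fix $W<W_1<W_2$ and take $n$ so large that $|\tw[n+1]|\le W_1$. There are three cases.

If $|\ti[n+1]|>W_2$, then $y[n+1]$ is nonzero and has the sign of $\ti[n+1]$. The cycle is saturated, and (\ref{eq:sign}) gives
\[
\Delta E\le-LW_2\min\{|d(T_{\min})|,|d(T_{\max})|\}.
\]

If $|\tv[n+1]|>K_1W_2$, the definition of $K_1$, applied to $(\phi,d)/W_2$, gives $Q_t(\phi,d)>L|d|W_2$. Also $d\,\ti[n+1]\le|d|W_1$ by (\ref{eq:sign}). Hence $\Delta E\le-(1-W_1/W_2)Q_t(\phi,d)$. Here $Q_t(\phi,d)$ is at least a fixed positive multiple of $\tv[n+1]^2$.

In the remaining case, $E[n+1]\le CK^2W_2^2/2$.

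Thus, for some $\eta>0$ and all large $n$,
\[
E[n+1]\le\max\{E[n]-\eta,\ CK^2W_2^2/2\}.
\]
Eventually $|\tv[n]|\le KW_2$. Let $W_2\downarrow W$.

(ii) \emph{End of Saturation.}
By (\ref{eq:key}) and part (i),
\[
|y[n+1]|\le|y[n]|+(2+K|b|)W-|d|+o(1).
\]
If $W<W_0$, every sufficiently late saturated cycle lowers $|y|$ by at least a fixed positive amount. An unsaturated cycle must therefore occur, and it sets $y=0$. No further decrease is possible, so no later cycle is saturated.
\end{proof}

\subsection{Overall System}
\begin{theorem}\label{thm:global}
Let Assumption~\ref{as} hold and let $h\in\mathcal H(\Lambda)$. The converter is globally asymptotically stable if
\begin{align}\label{eq:criterion}
2\bar\alpha+\alpha\,\frac{\tau_w}{\hat\tau_c}<\mu\qquad\text{and}\qquad\frac{2\bar\alpha m}{\omega_l}<W_0 .
\end{align}
\end{theorem}

\begin{proof}
Since $\alpha\le\bar\alpha<\mu$, the function $d(t)+\wss(t)-\wss(T)$ has the sign of $T-t$ on $\mathcal T$. The $T$-periodic solution therefore obeys the switching rule. Define
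\[
x[n]=\frac{|\delta[n]|}{T_s[n]},\qquad \theta=\frac{\bar\alpha+\alpha\tau_w/\hat\tau_c}{\mu-\bar\alpha}<1 .
\]

(i) \emph{Convergence.}
By (\ref{eq:amp}) and Lemma~\ref{lem:sat}, eventually $y=0$ and $\ti=-\tw$. Let $x^*=\limsup x[n]$, which is finite. The contribution to $M[n]$ from cycles before any fixed index tends to zero. Hence (\ref{eq:weights}) gives $\limsup M[n]\le\tau_wx^*$. By (\ref{eq:mem}) and (\ref{eq:gain}),
\[
\limsup|\ti[n]|\le J\triangleq\alpha m\tau_wx^*,\quad \limsup|\tv[n]|\le\rho J.
\]
Equation (\ref{eq:key}) now yields
\begin{align}\label{eq:step}
|d|\le|\tw[n+1]-\tw[n]|+(1-a+|b|\rho)J+o(1).
\end{align}
Insert $|d|\ge\mu m|\delta[n]|$, (\ref{eq:inc}), and $\Lambda\tau_w=\bar\alpha mT_{\min}$. Division by $mT_s[n]$ gives
\[
(\mu-\bar\alpha)\,x[n]\le(\bar\alpha+\alpha\tau_w/\hat\tau_c)\,x^*+o(1).
\]
Thus $x^*\le\theta x^*$, so $x^*=J=0$.

(ii) \emph{Lyapunov Stability.}
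Suppose that cycles $0,\dots,n-1$ are unsaturated and that $x[k]\le x^*$ for all $k<n$, where $x^*$ is now a bound to be chosen. We have $y[k]=0$ for $1\le k\le n$, and $y[0]=O(N_0)$. By (\ref{eq:mem}) and (\ref{eq:gain}),
\[
|\ti[k]|\le J+O(N_0),\quad |\tv[k]|\le\rho J+O(N_0)
\]
for $0\le k\le n$. Identity (\ref{eq:key}) holds whether or not cycle $n$ is saturated. The calculation in (i) therefore gives $x[n]\le\theta x^*+c_1N_0$, with $c_1$ independent of $n$, $x^*$, and the initial data.

Take $c_1\ge1/T_{\min}$ and $x^*=c_1N_0/(1-\theta)$. Then $x[n]\le x^*$, and for small $N_0$ this bound excludes saturation in cycle $n$. By induction, all deviations are $O(N_0)$.
\end{proof}

The term $2\bar\alpha$ corresponds to the fixed-ramp limit of one half \cite{part1,part2}. The term $\alpha\tau_w/\hat\tau_c$ is the cost of the voltage coupling. Section IV needs the following variant.

\begin{corollary}\label{cor:nu}
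Let the comparator see $i+\nu v+w$, with $I_c$ increased by $\nu V_v$, where $|\nu|\max\{K,\rho,\max|\kappa|\}<1$. Theorem~\ref{thm:global} remains true if $W_0$, $\mu$, and $1/\hat\tau_c$ are replaced, respectively, by
\begin{gather*}
(1-|\nu|K)W_0,\qquad(1-|\nu|\max|\kappa|)\mu,\\
\frac{1}{1-|\nu|\rho}\Big(\frac1{\hat\tau_c}+|\nu|\max\frac{|c|+|1-p|\rho}{t}\Big).
\end{gather*}
\end{corollary}

\begin{proof}
Replace $\tw$ by $\tw+\nu\tv$ in the definition of $y$, in (\ref{eq:key}), and in Lemma~\ref{lem:sat}. The state is bounded because (\ref{eq:circuit}) is a stable linear system with bounded input. Thus $W=\limsup|\tw+\nu\tv|$ is finite and satisfies $W\le2\bar\alpha m/\omega_l+|\nu|KW$. This gives the first replacement.

In both parts of the proof of Theorem~\ref{thm:global}, the relation $\ti=-\tw-\nu\tv$ and (\ref{eq:gain}) replace $J$ by $J_\nu=J/(1-|\nu|\rho)$. By (\ref{eq:vraw}), the right-hand side of (\ref{eq:step}) also gains the term $|\nu|\big((|c|+|1-p|\rho)J_\nu+|\kappa d|\big)$. This gives the other two replacements.
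\end{proof}

\subsection{Sharpness}
The largest slope ratio in $\mathcal H(\Lambda)$ is
\[
\alpha_\Lambda=\frac{\Lambda}{m(1-q(T))}.
\]
It is attained by the function used in the next proof. The \emph{margin} $\alpha^*$ is the supremum of $\alpha_\Lambda$ over those $\Lambda$ for which every $h\in\mathcal H(\Lambda)$ gives global asymptotic stability.

\begin{theorem}\label{thm:sharp}
Assume (\ref{eq:window}). Let $C\to\infty$ and $\tau_3\to\infty$ at any relative rate, with $L$, $R$, $\Vin$, $\omega_l$, and the timing fixed. Then
\begin{align}\label{eq:law}
\alpha^*=(1+o(1))\,\frac{L/R+\Ton/2}{\tau_3}.
\end{align}
\end{theorem}

\begin{proof}
Fix $r>0$ and choose $\Lambda$ so that $\alpha_\Lambda=r\tau_c/\tau_3$. Then $\Lambda=O(\tau_3^{-2})$ and $\bar\alpha\to0$. If $r<1$, Lemma~\ref{lem:limit} shows that (\ref{eq:criterion}) eventually holds on the whole class.

Let $r>1$. Choose a multiple $\omega\ge\omega_l$ of $2\pi/T$, put $\lambda=\jj\omega-1/\tau_3$, and take
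\[
h(t)=\Lambda e^{T_{\min}/\tau_3}\operatorname{Re}(e^{\lambda t}/\lambda).
\]
This function belongs to $\mathcal H(\Lambda)$. On the $t$-periodic solution, the sensed valley current is $G(t)=I(t)+\sum_{k\ge1}h(kt)$. By (\ref{eq:static}),
\[
G'(T)=I'(T)+\frac{\Lambda q(T-T_{\min})}{(1-q(T))^2}\to\frac{m\tau_c}{T}(r-1)>0.
\]
Hence $G<I_c$ immediately to the left of $T$.

If $G(T_{\min})\le I_c$, the $T_{\min}$-periodic solution obeys the switching rule. Otherwise $G(t)=I_c$ for some $t\in(T_{\min},T)$. On that solution, $v\ge V-o(1)$ and $|w'|\le\bar\alpha m=o(1)$. The sensed current then decreases strictly while the comparator is active, so its first crossing is at $t$. In either case there is a second steady state, and global stability fails.
\end{proof}

The loss of margin requires resonance. For a single mode $h(t)=\operatorname{Im}(ge^{\lambda t})$ with $\operatorname{Re}\lambda=-1/\tau_3$ and $|\lambda|\ge\omega_l$, take $\Lambda=|g\lambda|q(T_{\min})$. Summing the geometric series for $\wss$ gives
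\[
\alpha\tau_w\le\frac{\bar\alpha\,T_{\min}}{|1-e^{\lambda T}|}.
\]
If the mode stays away from the harmonics of the \emph{steady-state} switching frequency, (\ref{eq:criterion}) allows a value of $\bar\alpha$ that is independent of $\tau_3$. This guarantee covers transients that sweep through the resonance.

\section{Modeling and Stability of the Resonant Converter}
Assume (\ref{eq:window}). Fix $P,r>0$ and a harmonic $\omega=2\pi k/T$, $k\ge1$. For small $\eps>0$, set
\begin{gather*}
\tau_3=\frac T\eps,\quad \lambda=\jj\omega-\frac1{\tau_3},\quad C=\frac{C_0}{\eps},\\
C_0=\frac{T\tau_c}{PL},\qquad g_0=\frac{rm\tau_c}{\omega T}.
\end{gather*}
Thus $P=\tau_3\tau_c/(\tau_1\tau_2)$. We study two converters. In each, the command equals the sensed valley current of the $T$-periodic solution.

\subsection{Sensor Ringing and Load Resonance}
\emph{Converter S} has the sensor ringing $h(t)=\eps^2g_0\operatorname{Im}e^{\lambda t}$. Its slope ratio satisfies $\alpha\tau_3/\tau_c\to r$.

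\emph{Converter B} has an ideal sensor and one series branch across the output capacitor, with impedance
\[
Z_s(s)=R_s+sL_s+\frac1{sC_s},\qquad C_s=\frac{g_0\omega^3L^2C_0^2}{2\Vin}.
\]
For this converter we require $\omega\Ton$ to be an odd multiple of $\pi$, as it is for duty ratio $1/2$ and $k=1$. The real numbers $R_s$ and $L_s$ are uniquely determined by
\begin{align}\label{eq:tune}
Z_s(\lambda)=-\frac1{Y_0(\lambda)},\qquad Y_0(s)=sC+\frac1R+\frac1{sL}.
\end{align}
This equation makes $\lambda$ a natural frequency of the circuit.

\begin{lemma}\label{lem:load}
For small $\eps$, we have $R_s,L_s>0$, and the branch changes the load impedance $Z_0=R/(1+s\tau_1)$ by $O(\eps)$ uniformly in frequency. After a linear change of state, Converter B is a converter as in Corollary~\ref{cor:nu}, in which $L$, $R$, and $C$ are changed by factors $1+O(\eps)$, $\nu=O(\eps)$, and
\[
h(t)=\operatorname{Im}(ge^{\lambda t}),\qquad g/\eps^2\to g_0.
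\]
\end{lemma}

\begin{proof}
(i) \emph{Branch Values.}
We have $Y_0(\lambda)=\jj\omega C+O(1)$. The imaginary and real parts of (\ref{eq:tune}) give
\[
L_sC_s|\lambda|^2=1+O(\eps),\qquad R_s/L_s=2/\tau_3+O(\eps^2).
\]
The change in impedance is $-Z_0^2/(Z_0+Z_s)$. At frequencies $\Omega\ge\omega/2$, its modulus is at most $4/(\omega^2C^2R_s)=O(\eps)$. For $0<\Omega\le\omega/2$, the imaginary parts give $|Z_0+Z_s|\ge1/(2\Omega C_s)$. Since $\Omega|Z_0|^2\le R/(2C)$, the change is again $O(\eps)$.

(ii) \emph{Resonant Part.}
With $Y=Y_0+1/Z_s$, the transfer function from $u$ to $i$ is $1/(sL)-1/(s^2L^2Y)$. By (\ref{eq:tune}),
\[
Y'(\lambda)=Y_0'(\lambda)-Z_s'(\lambda)Y_0(\lambda)^2=\frac{2C^2}{C_s}(1+O(\eps)).
\]
The residue at $\lambda$ is therefore $\varrho=(1+O(\eps))C_s/(2\omega^2L^2C^2)$. After a pulse has ended, the poles $\lambda$ and $\bar\lambda$ contribute $\operatorname{Im}(ge^{\lambda t})$ to its response, where
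\[
g=2\jj\Vin\varrho\,\frac{1-e^{-\lambda\Ton}}{\lambda}=\eps^2g_0(1+O(\eps)).
\]
Here we used $e^{-\jj\omega\Ton}=-1$.

(iii) \emph{Remaining Part.}
The four poles have sum $-1/\tau_1-R_s/L_s$ and product $1/(LCL_sC_s)$. Removing the resonant partial fractions leaves $(p_1s+p_0)/(s^2+a_1s+a_0)$, with
\[
a_1=\frac1{\tau_1}+O(\eps^2),\qquad a_0=\frac{1+O(\eps)}{LC}.
\]
The behavior at infinity and at zero gives $p_1=1/L+O(\eps^2)$ and $p_0/a_0=1/R+O(\eps^2)$. This remainder is exactly the transfer function from $u$ to $i+\nu v$ in (\ref{eq:circuit}) with parameters
\[
L'=\frac1{p_1},\quad C'=\frac{p_1}{a_0},\quad R'=\frac1{a_1C'},\quad \nu=\frac{p_0}{a_0}-\frac1{R'}.
\]
Its poles are nonreal for small $\eps$, so they do not cancel with its real zero. Both four-state realizations are therefore minimal, and hence similar.
\end{proof}

\subsection{Lorenz Dynamics}
Both converters now have the same form, with $\nu=0$ and $g=\eps^2g_0$ for Converter S. The sampled ringing is $\operatorname{Im}(gz[n])$, where
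\begin{align}\label{eq:z}
z[n+1]=e^{\lambda T_s[n]}(z[n]+1).
\end{align}
On the switching surface $y=0$, use the coordinates
\[
\xi_1=-\frac{\omega T}{\eps V}\,\tv,\qquad \xi_3+\jj\xi_2=\zeta=\eps z.
\]
Let $F_\eps$ be the exact one-cycle map in these coordinates.

\begin{theorem}\label{thm:lorenz}
The following statements hold for Converters S and B.

(i) As $\eps\to0$, $(F_\eps(\xi)-\xi)/\eps$ converges in $C^1$ on bounded sets to the vector field $\Phi$ of
\begin{equation}\label{eq:lorenz}
\begin{aligned}
\dot\xi_1&=P(r\xi_2-\xi_1),\\
\dot\xi_2&=\xi_1\xi_3-\xi_2,\\
\dot\xi_3&=1-\xi_3-\xi_1\xi_2 .
\end{aligned}
\end{equation}

(ii) For sufficiently small $\eps$, the converter is globally asymptotically stable if $r<1$, and its $T$-periodic steady state is unstable if $r>1$.

(iii) For $(P,r)=(3,34)$ and sufficiently small $\eps$, every period-one steady state is unstable, and $F_\eps$ has positive topological entropy on a compact forward-invariant set.
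\end{theorem}

In the variables $(\xi_1,\,r\xi_2,\,r(1-\xi_3))$, system (\ref{eq:lorenz}) is the Lorenz system \cite{lorenz} with Prandtl number $P$, Rayleigh number $r$, and third parameter $1$. As written, it is the symmetric El Ni\~no model of Vallis.

The entropy claim uses two published results. First, at the usual Vallis parameters $P=3$ and $Pr=102$, an iterate of a Poincar\'e map of (\ref{eq:lorenz}) has a topological horseshoe. This was proved with rigorous numerics by Garay and Indig \cite{garay}. Second, a smooth three-dimensional flow with positive entropy on a compact invariant set without equilibria has a Smale horseshoe. This is the flow version of Katok's theorem \cite{katok,lian}.

\begin{proof}
(i) \emph{Limit Map.}
All $o(1)$ terms in this part are in $C^1$ on bounded sets. The steady-state value of $\zeta$ is $\zeta^*=\eps/(e^\eps-1)$, which is real and tends to $1$. On the switching surface,
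\begin{align}\label{eq:surface}
\ti=-\tw-\nu\tv=-\eps\,(g_0\xi_2+o(1)).
\end{align}
By Lemma~\ref{lem:limit}, the sensed current minus the command converges to $-m(t-T)$ in $C^1(\mathcal T)$. It therefore has exactly one zero in $\mathcal T$, and the cycle is unsaturated.

Write $T_s=T+\eps\eta$. Since $e^{\lambda T}=e^{-\eps}$, equation (\ref{eq:z}) gives
\begin{align}\label{eq:zeta}
\zeta^+=\zeta+\eps\,(1-\zeta+\jj\omega\eta\zeta+o(1)),
\end{align}
where $+$ marks the next sample. In particular, $\tw^+=\eps(g_0\xi_2+o(1))$. The switching equation is
\[
a\ti-b\tv+d+\tw^++\nu\tv^+=0.
\]
After division by $\eps$, it becomes $m\xi_1/\omega-m\eta+o(1)=0$. The implicit function theorem gives $\omega\eta=\xi_1+o(1)$. Substitution in (\ref{eq:zeta}) yields the last two equations of (\ref{eq:lorenz}).

Next, (\ref{eq:volt}), (\ref{eq:limits}), and (\ref{eq:surface}) give
\[
\tv^+-\tv=-\frac{\eps T}{C_0}\Big(\frac{\tau_c}{L}\tv+\eps\,(g_0\xi_2+o(1))\Big).
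\]
Multiplication by $-\omega T/(\eps V)$ yields the first equation.

(ii) \emph{Threshold.}
Take $\omega_l=\omega$ and $\Lambda=|g\lambda|q(T_{\min})$. Then $\bar\alpha\to0$, $\nu\to0$, and $\alpha_\Lambda\tau_w/\hat\tau_c\to r$. For $r<1$, Lemma~\ref{lem:limit} and Corollary~\ref{cor:nu} give global stability.

The nominal fixed point tends to $(0,0,1)$. There, the $(\xi_1,\xi_2)$ block of $D\Phi$ decouples and has determinant $P(1-r)$. For $r>1$ it has a positive eigenvalue. Hence $DF_\eps=I+\eps(D\Phi+o(1))$ has an eigenvalue outside the unit circle.

(iii) \emph{Steady States.}
Consider any period-one steady state, saturated or not. By (\ref{eq:z}), $z=O(1/\eps)$ and $\tw=O(\eps)$. By (\ref{eq:gain}) and (\ref{eq:static}), $|\tv|\le\rho|\ti|$ and $\ti$ has the sign of $d$. Condition (\ref{eq:sign}) then forces $\ti=O(\eps)$. Hence $\delta=O(\eps)$, the cycle is unsaturated, and $\xi$ is bounded uniformly in $\eps$.

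By (i), every limit of such fixed points is an equilibrium of (\ref{eq:lorenz}). We have already treated $(0,0,1)$. The other two have $\xi_1^2=r-1$ and characteristic polynomial
\[
s^3+(P+2)s^2+(P+r)s+2P(r-1).
\]
For $(P,r)=(3,34)$, this is $s^3+5s^2+37s+198$. Since $5\cdot37<198$, it has roots in the open right half-plane. All the fixed points are thus unstable for small $\eps$.

(iv) \emph{Entropy.}
The two cited results give a Smale horseshoe for (\ref{eq:lorenz}). Thus a disc transverse to the flow contains a square $D$, in suitable coordinates, with two disjoint closed strips $D_0,D_1$ running from its bottom to its top. On the strips there is a return map $\Pi$ with continuous positive flight time $\ell$. It maps each strip strictly between the top and bottom levels of $D$, and maps the two sides of each strip beyond opposite sides of $D$.

Join successive iterates of $F_\eps$ by segments, each traversed in time $\eps$. By (i) and Gronwall's inequality, these polygons and their velocities approximate the flow uniformly on bounded time intervals. Fix a small $\eta_0>0$. Suppose that a polygon hits $\xi\in D_0\cup D_1$ at time $s$. By transversality, it crosses the disc exactly once within time $\eta_0$ of $s+\ell(\xi)$. We call this crossing its next hit. It occurs at time $s+\ell(\xi)+o(1)$ and at the point $\Pi(\xi)+o(1)$, and it depends continuously on the initial state.

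Take an arc of initial states whose $l$th hits cross $D$ from side to side. For either strip, some subarc has $l$th hits that cross that strip. For small $\eps$, independently of $l$, a further subarc has $(l+1)$th hits that cross $D$. Start from a horizontal segment of $D$ and intersect the nested subarcs. This realizes every sequence of strips, and the corresponding orbits lie in one bounded set.

Suppose that two of these polygons stay within a small fixed distance $\eta_1$ of each other. By transversality, each hit of one is accompanied by a crossing of the other within time $O(\eta_1)$. By induction, using the uniform continuity of $\ell$ and the uniqueness above, that crossing is the hit with the same index. The two hits then lie in the same strip. Different words of length $l$ therefore give $2^l$ orbits that separate by $\eta_1$ within $O(l/\eps)$ cycles. The entropy on the closure of the union of these orbits is positive.
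\end{proof}

The chaotic motion modulates the output voltage and the switching period by $O(\eps)$, the same order as the voltage ripple. The theorem does not assert that the invariant set is an attractor. The branch in Converter B has a quality factor of order $1/\eps$, so that example is a limit on what passivity and large time constants can guarantee, rather than a model of a typical load.

\section{Numerical Illustration}
Case 1 of \cite{source} has $\Vin=12$\,V, $V=2.2$\,V, $L=240$\,nH, $R=0.4\,\Omega$, and $\Ton=100$\,ns. Thus $T\approx545$\,ns and $\tau_c=650$\,ns. For interference that restarts in each cycle, the slope ratios reported there are $0.5$ from fixed-ramp theory and $0.24$ from the small-gain criterion.

We choose $\mathcal T=[400,800]$\,ns, which satisfies (\ref{eq:window}). Table~\ref{tab} compares the first condition in (\ref{eq:criterion}) with the condition $G'(T)>0$ for a second steady state. The entries use the limiting coefficients of Lemma~\ref{lem:limit}, so they illustrate the formulas and are not certified values for a particular $C$. With these coefficients, the amplitude condition in (\ref{eq:criterion}) holds in each row when $\omega_l/2\pi\ge3$\,MHz.

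\begin{table}[ht]
\caption{Worst-Case Slope Ratio $\alpha_\Lambda$ for Large $C$}
\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
$\tau_3$ & \textbf{Stable below} & \textbf{Second steady state above} & $\tau_c/\tau_3$\\
\midrule
$3\,\mu$s & 0.123 & 0.208 & 0.217\\
$10\,\mu$s & 0.0532 & 0.0642 & 0.0650\\
$100\,\mu$s & 0.00636 & 0.00650 & 0.00650\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The coupling between the current ramp and the output voltage of a constant on-time buck converter depends on a third time constant, the decay time of the ringing. Under Assumption~\ref{as} and a constant command, (\ref{eq:criterion}) guarantees global stability of the exact switched circuit. Under (\ref{eq:window}), for large $RC$ and $\tau_3$, the worst-case boundary is asymptotically $\alpha\tau_3=L/R+\Ton/2$. At resonance, this boundary is the first bifurcation of a Lorenz system. Increasing $RC$ does not remove it, whereas damping the resonance or moving it away from the steady-state switching harmonics restores the margin. Outer voltage loops and boost converters remain to be treated.

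\begin{thebibliography}{99}
\bibitem{part1} X. Cui and A.-T. Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach, Part I: Modeling and analysis,'' arXiv:2206.10518, 2022.
\bibitem{part2} X. Cui and A.-T. Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach, Part II: Implementation and hardware,'' arXiv:2206.10523, 2022.
\bibitem{source} X. Cui and A.-T. Avestruz, ``Large-signal stability guarantees for cycle-by-cycle controlled dc-dc converters,'' arXiv:2205.10155, 2022.
\bibitem{fang} C.-C. Fang, ``Bifurcation boundary conditions for switching dc-dc converters under constant on-time control,'' arXiv:1202.4534, 2012.
\bibitem{bizzarri} F. Bizzarri, P. Nora, and A. Brambilla, ``Closed-form operational boundaries for buck converters with constant on-time control,'' \emph{IEEE Trans. Circuits Syst. II}, 2021.
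\bibitem{goncalves} J. M. Gon\c{c}alves, A. Megretski, and M. A. Dahleh, ``Global analysis of piecewise linear systems using impact maps and surface Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol. 48, pp. 2089--2106, 2003.
\bibitem{sanders} S. R. Sanders and G. C. Verghese, ``Lyapunov-based control for switched power converters,'' \emph{IEEE Trans. Power Electron.}, vol. 7, pp. 17--24, 1992.
\bibitem{kononenko} V. O. Kononenko, \emph{Vibrating Systems with a Limited Power Supply}. Iliffe, 1969.
\bibitem{deane} J. H. B. Deane and D. C. Hamill, ``Instability, subharmonics, and chaos in power electronic systems,'' \emph{IEEE Trans. Power Electron.}, vol. 5, pp. 260--268, 1990.
\bibitem{lorenz} E. N. Lorenz, ``Deterministic nonperiodic flow,'' \emph{J. Atmos. Sci.}, vol. 20, pp. 130--141, 1963.
\bibitem{garay} B. M. Garay and B. Indig, ``Chaos in Vallis' asymmetric Lorenz model for El Ni\~no,'' \emph{Chaos, Solitons \& Fractals}, vol. 75, pp. 253--262, 2015.
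\bibitem{katok} A. Katok, ``Lyapunov exponents, entropy and periodic orbits for diffeomorphisms,'' \emph{Publ. Math. IH\'ES}, vol. 51, pp. 137--173, 1980.
\bibitem{lian} Z. Lian and L.-S. Young, ``Lyapunov exponents, periodic orbits, and horseshoes for semiflows on Hilbert spaces,'' \emph{J. Amer. Math. Soc.}, vol. 25, pp. 637--665, 2012.
\end{thebibliography}
\end{document}
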